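\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}

\title{Competing Epidemics on Undirected Graphs - An Elementary Proof of the Convergence Trichotomy}
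\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{bi-virus} model describes two \textit{Susceptible-Infected-Susceptible} (SIS) epidemics that compete for the same nodes while spreading along different edges. For connected undirected graphs and node-independent rates, Doshi, Mallick and Eun stated spectral conditions for global convergence to a virus-free state, a single-virus state, or a set of coexistence states. We give a short proof of this trichotomy that needs no monotone dynamical systems theory, linearization or Lyapunov function. One sum over the edges of each graph, adapted from work on Lotka--Volterra competition, forces the upper and lower limits of the trajectories to agree. The same argument handles all three outcomes, closes two gaps in the original proof, and shows that under the coexistence condition the coexistence equilibrium is \textit{unique}. An example shows that the trichotomy does not extend to arbitrary node-dependent recovery rates.
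\end{abstract}

\section{Introduction and overview}\label{introduction}

Diseases, products and opinions all travel along the edges of contact networks, and the SIS model is a standard description of those from which a node recovers without immunity. Its long-run behavior has been known since Lajmanovich and Yorke \cite{LY}: up to a spectral threshold the virus disappears, and above it the system settles at a unique positive equilibrium.

The bi-virus model places two mutually exclusive SIS epidemics on two graphs with a common node set. Now there may be no survivor, one survivor, or two. The natural guess is that the outcome depends only on whether each virus, when rare, can invade the equilibrium of the other.

\subsubsection*{\textbf{Status Quo}}
Sahneh and Scoglio \cite{SS} obtained the invasion thresholds by a local analysis, and \cite{Santos,Yang,Liu} proved global convergence on parts of the parameter space. Doshi, Mallick and Eun \cite[Section IV]{DME} stated the global trichotomy for connected undirected graphs with node-independent rates. Their argument rests on the theory of \textit{monotone dynamical systems} (MDS), as does their later treatment of non-linear rates \cite{DME2}. It orders the state space by a cone, studies eigenvectors of the Jacobian at the single-virus equilibria, builds monotone trajectories from these, and squeezes the remaining trajectories between them. Two of its steps are incomplete, as we explain in Section \ref{convergence}. For directed graphs and heterogeneous rates, Ye, Anderson and Liu \cite{YAL} used MDS theory to prove convergence for generic parameters and almost all initial points. They also showed that in that setting both single-virus equilibria can be stable.

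The closest earlier arguments concern a different model. He and Ni \cite{HeNi} classified the dynamics of Lotka--Volterra systems with diffusion and weak competition. Bai and Li \cite{BaiLi} did so for symmetric nonlocal dispersal, and Chen et al.\ \cite{Chen} for cycle-balanced patch networks. These works establish facts about equilibria and then pass to trajectories through MDS theory.

\subsubsection*{\textbf{Our Contributions}}
We prove the three convergence theorems of \cite{DME} with the same hypotheses and the same sets of initial points, threshold cases included. In the coexistence case we obtain convergence to one point in place of a set. Beyond the invariance of the state space, we rely only on the single-virus theorem, the Perron--Frobenius theorem and the basic properties of limit sets.

Our algebraic step is adapted from a computation of Bai and Li \cite[Proposition 3.2]{BaiLi}, inspired in turn by \cite{HeNi}, which compares two ordered positive equilibria. The simplification comes from noticing that such a computation needs only one-sided inequalities, and that it allows the lower vector to vanish. It can therefore be applied directly to upper and lower limits of trajectories, which are ordered by definition. Existence, uniqueness and global attraction then follow together.

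\subsubsection*{\textbf{Structure of the paper}}
Section \ref{prelim} sets up the models, and Section \ref{envelopes} derives inequalities for upper and lower limits. Section \ref{convergence} states the main results and relates them to earlier work. Section \ref{example} gives the example with node-dependent recovery rates, and Section \ref{conclusion} concludes. Appendices \ref{matrix} and \ref{ode} record the textbook facts we use, and Appendix \ref{proofs} proves the main results.

\section{Preliminaries}\label{prelim}

\subsection{Basic Notations}
The nodes are $1,\dots,N$, with $N\geq2$. For vectors in $\R^N$, $\vx\leq\vy$ is the entrywise order, $\vx<\vy$ adds the requirement $\vx\neq\vy$, and $\vx\ll\vy$ means strict inequality in every entry. We put $\mD_{\vx}\triangleq\text{diag}(\vx)$ and $\mS_{\vx}\triangleq\text{diag}(\ones-\vx)$. The spectral radius of a non-negative matrix $\mM$ is $\lambda(\mM)$.

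The matrices $\mA$ and $\mB$ are always \emph{symmetric, non-negative and irreducible}. Thus they are adjacency matrices of connected undirected graphs, possibly weighted.

\subsection{The $SIS$ Model}
A single virus with infection rate $\beta>0$ and recovery rate $\delta>0$ evolves in $[0,1]^N$ according to
\begin{equation}\label{sis}
\dot\vx=\beta\mS_{\vx}\mA\vx-\delta\vx .
\end{equation}

\begin{theorem}[Theorem 3.1 in \cite{LY}]\label{LYthm}
Let $\tau=\beta/\delta$. If $\tau\lambda(\mA)\leq1$, every trajectory of \eqref{sis} tends to $\vx^*\triangleq\0$. Otherwise there is a fixed point $\vx^*\in(0,1)^N$ to which every non-zero trajectory tends.
\end{theorem}

In particular, \eqref{sis} has no fixed points other than $\0$ and $\vx^*$. This theorem also holds with node-dependent recovery rates, $\tau\mA$ being replaced by $[\beta a_{ij}/\delta^i]$.

\subsection{The Bi-Virus Model}
Let $x_i$ and $y_i$ be the probabilities that node $i$ carries Virus 1 and Virus 2, and let $\sigma_i\triangleq1-x_i-y_i$. Given rates $\beta_k,\delta_k>0$ and $\tau_k\triangleq\beta_k/\delta_k$, the model is
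\begin{equation}\label{bisis}
\begin{split}
\dot x_i&=\delta_1\big(\tau_1\sigma_i[\mA\vx]_i-x_i\big),\\
\dot y_i&=\delta_2\big(\tau_2\sigma_i[\mB\vy]_i-y_i\big).
\end{split}
\end{equation}
Its state space $D\triangleq\{(\vx,\vy)\mid\vx,\vy\geq\0,\ \vx+\vy\leq\ones\}$ is positively invariant \cite[Lemma 2.1]{YAL}. We write $B_x$ and $B_y$ for the subsets of $D$ on which $\vx>\0$ and $\vy>\0$, respectively. A virus that is absent initially remains absent, and the other one then follows a system of the form \eqref{sis}. We need the following standard positivity property.

\begin{lemma}\label{positivity}
Along any trajectory in $D$, $\liminf_{t\to\infty}\sigma_i(t)>0$ for all $i$. If $\vx(0)>\0$, then $\vx(t)\gg\0$ for all $t>0$, and likewise for $\vy$.
\end{lemma}
\begin{IEEEproof}
Adding the equations in \eqref{bisis} gives $\dot\sigma_i\geq\delta_0-C\sigma_i$, with $\delta_0=\min\{\delta_1,\delta_2\}$ and a constant $C>0$. Hence $\sigma_i(t)\geq(\delta_0/C)(1-e^{-Ct})$. Next, $e^{\delta_1t}x_i$ has derivative $e^{\delta_1t}\beta_1\sigma_i[\mA\vx]_i\geq0$. So the property ``$x_i(t)>0$ for all $t>0$'' holds at an initially infected node and passes from any node to its neighbors.
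\end{IEEEproof}

\section{Envelopes of epidemic trajectories}\label{envelopes}

\subsection{Upper and Lower Limits - A Primer}
Take any two trajectories of \eqref{bisis} in $D$, and let $L$ be the union of their $\omega$-limit sets. This set is compact and invariant in both time directions (Appendix \ref{ode}). Define the \textit{envelopes} $\vx^\pm,\vy^\pm$ of the pair by
\begin{align*}
x_i^-&\triangleq\min_Lx_i, & x_i^+&\triangleq\max_Lx_i,\\
y_i^-&\triangleq\min_Ly_i, & y_i^+&\triangleq\max_Ly_i .
\end{align*}
The two trajectories converge to a common point exactly when $\vx^-=\vx^+$ and $\vy^-=\vy^+$. Information about the envelopes comes from the fact that a coordinate has zero derivative where it is extremal on $L$. This is a form of the classical fluctuation method \cite{HHG}.

\subsection{Envelopes of the Bi-Virus Model}
Put
\begin{equation*}
\vr\triangleq\ones-\vx^+-\vy^-,\qquad \vs\triangleq\ones-\vx^--\vy^+ .
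\end{equation*}
Exchanging the two viruses exchanges $\vr$ and $\vs$.

\begin{proposition}\label{envprop}
We have $\vr,\vs\gg\0$ and
\begin{align}
\tau_1\mD_{\vr}\mA\vx^+&\geq\vx^+, & \tau_2\mD_{\vs}\mB\vy^+&\geq\vy^+,\label{upper}\\
\tau_1\mD_{\vs}\mA\vx^-&\leq\vx^-, & \tau_2\mD_{\vr}\mB\vy^-&\leq\vy^-.\label{lower}
\end{align}
\end{proposition}
\begin{IEEEproof}
Fix $i$ and choose $(\vx,\vy)\in L$ with $x_i=x_i^+$. The solution through this point lies in $L$ for all $t\in\R$, so $\dot x_i=0$ there. At this point $\vx\leq\vx^+$ and $\sigma_i\leq r_i$, and $\sigma_i>0$ by Lemma \ref{positivity}. Hence $r_i>0$ and
\begin{equation*}
x_i^+=\tau_1\sigma_i[\mA\vx]_i\leq\tau_1r_i[\mA\vx^+]_i .
\end{equation*}
Exchanging the viruses gives $\vs\gg\0$ and the rest of \eqref{upper}. At a point of $L$ with $x_i=x_i^-$ we have $\dot x_i=0$, $\vx\geq\vx^-$ and $\sigma_i\geq s_i$, which gives \eqref{lower} in the same way.
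\end{IEEEproof}

\section{Convergence and Coexistence properties of the Bi-Virus model}\label{convergence}

Let $\vx^*$ and $\vy^*$ be the points given by Theorem \ref{LYthm} for $(\tau_1,\mA)$ and $(\tau_2,\mB)$. The \textit{invasion numbers} are
\begin{equation*}
\rho_1\triangleq\tau_1\lambda(\mS_{\vy^*}\mA),\qquad \rho_2\triangleq\tau_2\lambda(\mS_{\vx^*}\mB).
\end{equation*}
Since $\rho_1\leq\tau_1\lambda(\mA)$, the condition $\rho_1>1$ implies $\vx^*\gg\0$. Similarly, $\rho_2>1$ implies $\vy^*\gg\0$. The following theorems concern system \eqref{bisis}, with node-independent rates and symmetric, non-negative, irreducible $\mA$ and $\mB$. Their proofs are in Appendix \ref{proofs}.

\begin{theorem}[Convergence to the virus-free equilibrium]\label{free}
If $\tau_1\lambda(\mA)\leq1$ and $\tau_2\lambda(\mB)\leq1$, then every trajectory in $D$ tends to $(\0,\0)$.
\end{theorem}

\begin{theorem}[Convergence to single-virus equilibria]\label{single}
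If $\rho_1>1$ and $\rho_2\leq1$, then every trajectory starting in $B_x$ tends to $(\vx^*,\0)$. If $\rho_1\leq1$ and $\rho_2>1$, then every trajectory starting in $B_y$ tends to $(\0,\vy^*)$.
\end{theorem}

\begin{theorem}[Convergence to the coexistence equilibrium]\label{coexist}
If $\rho_1>1$ and $\rho_2>1$, then $B_x\cap B_y$ contains exactly one fixed point $(\hat\vx,\hat\vy)$, and every trajectory starting in $B_x\cap B_y$ tends to it. Moreover,
\begin{equation}\label{order}
\0\ll\hat\vx\ll\vx^*,\qquad \0\ll\hat\vy\ll\vy^* .
\end{equation}
\end{theorem}

In the cone notation of \cite{DME}, \eqref{order} reads $(\0,\vy^*)\ll_K(\hat\vx,\hat\vy)\ll_K(\vx^*,\0)$. Theorem \ref{coexist} thus contains the coexistence theorem of \cite{DME}, and shows that the attracting set there is a single point.

\begin{IEEEproof}[Sketch of the proof]
Take two trajectories from the set of initial points named in the theorem, and let $\vp=\vx^+-\vx^-$ and $\vq=\vy^+-\vy^-$. Summing the envelope inequalities with suitable weights, and using the symmetry of $\mA$ and $\mB$, gives
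\begin{equation*}
\sum_i\frac{(p_i+q_i)(p_i-q_i)^2}{r_is_i}\leq0 .
\end{equation*}
So $\vp=\vq$. The equality case shows that $\vp\neq\0$ would force $\vx^*=\vy^*\gg\0$, which the hypotheses exclude. The two trajectories therefore have a common limit.
\end{IEEEproof}

The only parameters outside the three theorems, here as in \cite{DME}, are those with $\vx^*=\vy^*\gg\0$. For these there is a segment of fixed points (Remark \ref{neutral}).

\subsubsection*{\textbf{Comparison to existing literature}}
The proof of Theorem \ref{single} in \cite{DME} follows a monotone trajectory leaving $(\0,\vy^*)$. It identifies the limit with $(\vx^*,\0)$ on the grounds that the Jacobian at $(\vx^*,\0)$ has no eigenvalue with positive real part. This does not exclude a coexistence equilibrium between the two, and Section \ref{example} shows that monotonicity and local stability alone cannot exclude one. In the coexistence case, the sandwich argument of \cite{DME} confines a limit set between two fixed points. If these differ, it does not show that the limit set consists of fixed points. Our proof needs neither step.

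One could instead complete the MDS argument along the lines of \cite{BaiLi}. That route uses a comparison principle, monotone trajectories near the boundary equilibria, and a theorem that reduces the dynamics to the equilibria. It then needs an argument for uniqueness of positive equilibria in one regime and another for their absence in the other. Here all of this is replaced by Proposition \ref{envprop}, one barrier argument (Proposition \ref{direction}), and a single application of Lemma \ref{edge} to each virus.

\section{A Numerical Example}\label{example}

A footnote in \cite{DME} asserts, without proof, that the results extend to symmetric weighted matrices and arbitrary node-dependent recovery rates. Weighted matrices are covered above, and Remark \ref{proportional} covers recovery vectors that are proportional to each other. For arbitrary recovery rates the assertion is false. Take $\beta_1=\beta_2=1$ and
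\begin{equation*}
\mA=\begin{bmatrix}1&2\\2&4\end{bmatrix},\qquad
\mB=\begin{bmatrix}0&4\\4&0\end{bmatrix},
\end{equation*}
with recovery rates $(1,4)$ for Virus 1 and $(4,1)$ for Virus 2. Dividing each row by its recovery rate gives the matrices that replace $\tau_1\mA$ and $\tau_2\mB$:
\begin{equation*}
\tilde\mA=\begin{bmatrix}1&2\\1/2&1\end{bmatrix},\qquad
\tilde\mB=\begin{bmatrix}0&1\\4&0\end{bmatrix}.
\end{equation*}
For $\vu\gg\0$ we have $\lambda(\mD_{\vu}\tilde\mA)=u_1+u_2$ and $\lambda(\mD_{\vu}\tilde\mB)=2\sqrt{u_1u_2}$. Substitution shows that $\vy^*=(3/8,3/5)$, so $\rho_1=5/8+2/5=41/40>1$. Since $\lambda(\tilde\mA)=2$, we have $\vx^*\gg\0$ and $\lambda(\mS_{\vx^*}\tilde\mA)=1$. The inequality of arithmetic and geometric means then gives $\rho_2\leq1$, strictly so because $\vx^*\neq(1/2,1/2)$. Nevertheless,
\begin{equation*}
\vx=(1/3,1/6),\qquad\vy=(1/6,1/3)
\end{equation*}
is a fixed point in $B_x$, since $\sigma_1=\sigma_2=1/2$, $\tilde\mA\vx=2\vx$ and $\tilde\mB\vy=2\vy$. The conclusion of Theorem \ref{single} therefore fails.

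The self-loops are inessential. Split each node into two twins, turn each loop into an edge of the same weight between the twins, and replace the edge $\{1,2\}$ by four edges of half its weight. The fixed points and invasion numbers carry over.

For node-independent rates, simulations in \cite{DME,DHE} appear to show several coexistence equilibria with $\rho_1,\rho_2>1$. Theorem \ref{coexist} rules this out on connected undirected graphs. The values tabulated in \cite{DME} give $\rho_1\approx1.023$ and $\rho_2\approx1.025$, so slow convergence is a plausible explanation. We have not repeated those simulations.

\section{Concluding Remarks}\label{conclusion}
On connected undirected graphs with node-independent rates, the three outcomes of the bi-virus model follow from one statement: the envelopes of any two of the relevant trajectories collapse to a point. The symmetry of the graphs enters in a single line, in the proof of Lemma \ref{edge}. It cannot simply be dropped, because the matrices $\tilde\mA,\tilde\mB$ above also give a counterexample on weighted directed graphs with unit rates.

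\appendices

\section{Basic Results from Matrix Theory}\label{matrix}

\begin{theorem}[Perron--Frobenius, Chapter 8 in \cite{Meyer}]\label{PF}
Let $\mM$ be non-negative and irreducible. Then $\lambda(\mM)$ is an eigenvalue with an eigenvector $\vecv\gg\0$, and it is non-decreasing in the entries of $\mM$. If $\mM\vu\leq\vu$ for some $\vu\gg\0$, then $\lambda(\mM)\leq1$, with equality when $\mM\vu=\vu$.
\end{theorem}

\section{Results from ODE literature}\label{ode}

The $\omega$-limit set of a trajectory consists of its limits along sequences of times tending to $+\infty$.

\begin{proposition}[Section 6.3 in \cite{Teschl}]
The $\omega$-limit set of a bounded forward trajectory of a smooth vector field on $\R^n$ is non-empty and compact, and the distance from the trajectory to this set tends to zero. The solution through any of its points stays in it for all $t\in\R$.
\end{proposition}

In particular, the limit of a convergent trajectory is a fixed point.

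\section{Proofs of the Main Results}\label{proofs}

We start with the algebraic step, a one-sided version of the computation in \cite[Proposition 3.2]{BaiLi}.

\begin{lemma}\label{edge}
Let $\mM=[m_{ij}]$ be symmetric, non-negative and irreducible. Let $\vr,\vs,\vecv\gg\0$, $c\geq0$ and $\vu\geq c\vecv$ satisfy $\mD_{\vr}\mM\vu\geq\vu$ and $\mD_{\vs}\mM\vecv\leq\vecv$. Then
\begin{equation*}
\sum_i(u_i-cv_i)^2\Big(\frac1{r_i}-\frac1{s_i}\Big)\leq0,
\end{equation*}
and equality implies that $\vu$ is a multiple of $\vecv$.
\end{lemma}
\begin{IEEEproof}
Let $g(h)=(h-c)(1-c/h)$, read as $g(h)=h$ when $c=0$. This function is non-negative and strictly increasing on $[c,\infty)$. Put $h_i=u_i/v_i\geq c$ and $g_i=g(h_i)$, so that $(u_i-cv_i)^2=g_iu_iv_i$. By hypothesis, $u_i/r_i\leq[\mM\vu]_i$ and $v_i/s_i\geq[\mM\vecv]_i$. The sum is therefore at most
\begin{align*}
&\sum_ig_i\big(v_i[\mM\vu]_i-u_i[\mM\vecv]_i\big)
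=\sum_{i,j}m_{ij}v_iv_j\,g_i(h_j-h_i)\\
&\qquad=-\frac12\sum_{i,j}m_{ij}v_iv_j(g_i-g_j)(h_i-h_j)\leq0,
\end{align*}
where the second equality uses $m_{ij}=m_{ji}$. If the sum is zero, then $h_i=h_j$ whenever $m_{ij}>0$, and by irreducibility all $h_i$ are equal.
\end{IEEEproof}

The next definition lets us treat the three theorems together.

\begin{definition}
A trajectory in $D$ is \textbf{admissible} if both of the following hold:
\begin{itemize}
\item[(i)] if $\vx(0)=\0$, then $\rho_1\leq1$ and $\vy(t)\to\vy^*$;
\item[(ii)] if $\vy(0)=\0$, then $\rho_2\leq1$ and $\vx(t)\to\vx^*$.
\end{itemize}
\end{definition}

\begin{proposition}\label{direction}
For the envelopes of two admissible trajectories, there are $\vecv,\vw\gg\0$ and $c,d\geq0$ such that
\begin{equation}\label{vw}
\begin{aligned}
\vx^-&=c\vecv, &\qquad \tau_1\mD_{\vs}\mA\vecv&\leq\vecv,\\
\vy^-&=d\vw, &\qquad \tau_2\mD_{\vr}\mB\vw&\leq\vw .
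\end{aligned}
\end{equation}
\end{proposition}
\begin{IEEEproof}
We prove the first line; the second follows by exchanging the viruses. By \eqref{lower}, if $\vx^-$ vanishes at a node then it vanishes at all neighbors of that node. So either $\vx^-\gg\0$, and we take $\vecv=\vx^-$ and $c=1$, or $\vx^-=\0$.

In the latter case $\vs=\ones-\vy^+$. Take $c=0$, and let $\vecv\gg\0$ satisfy $\tau_1\mD_{\vs}\mA\vecv=\mu\vecv$ with $\mu=\tau_1\lambda(\mD_{\vs}\mA)$. We must show that $\mu\leq1$. If one of the trajectories has $\vx(0)=\0$, admissibility gives $\vy^+\geq\vy^*$, and so $\mu\leq\rho_1\leq1$.

Suppose then that both have $\vx(0)>\0$ and that $\mu>1$. Choose $\epsilon>0$ with $\vs-2\epsilon\ones\gg\vs/\mu$. Choose $T>0$ such that both trajectories satisfy $\vy(t)\leq\vy^++\epsilon\ones$ for $t\geq T$. By Lemma \ref{positivity} there is $\eta>0$ such that $\eta\vecv\leq\epsilon\ones$ and both satisfy $\vx(T)\gg\eta\vecv$. Assume that on one of them there is a first time after $T$ at which $x_i=\eta v_i$ for some $i$. At that time $\dot x_i\leq0$. But we also have $\vx\geq\eta\vecv$ and $\sigma_i\geq s_i-2\epsilon>s_i/\mu$, so
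\begin{equation*}
\dot x_i/\delta_1>\tau_1(s_i/\mu)\,\eta[\mA\vecv]_i-\eta v_i=0 .
\end{equation*}
Hence no such time exists. Thus $\vx^-\geq\eta\vecv$, contradicting $\vx^-=\0$.
\end{IEEEproof}

\begin{proposition}\label{collapse}
Any two admissible trajectories converge to a common point, unless $\vx^*=\vy^*\gg\0$ and $\rho_1=\rho_2=1$.
\end{proposition}
\begin{IEEEproof}
Let $\vp=\vx^+-\vx^-\geq\0$ and $\vq=\vy^+-\vy^-\geq\0$, and note that $\vs-\vr=\vp-\vq$. By \eqref{upper} and \eqref{vw}, Lemma \ref{edge} applies to $\tau_1\mA$, $\vx^+$, $\vecv$, $c$. With $\vr$ and $\vs$ exchanged, it also applies to $\tau_2\mB$, $\vy^+$, $\vw$, $d$. This gives
\begin{equation}\label{two}
\sum_i\frac{p_i^2(p_i-q_i)}{r_is_i}\leq0,\qquad
\sum_i\frac{q_i^2(q_i-p_i)}{r_is_i}\leq0 .
\end{equation}
Adding them, we obtain $\sum_i(p_i+q_i)(p_i-q_i)^2/(r_is_i)\leq0$. Hence $\vp=\vq$ and $\vr=\vs$. If $\vp=\0$, we are done.

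Suppose that $\vp\neq\0$. Both sums in \eqref{two} vanish, so by Lemma \ref{edge}, $\vx^+$ and $\vp$ are positive multiples of $\vecv$, while $\vy^+$ and $\vq$ are positive multiples of $\vw$. As $\vr=\vs$, \eqref{upper} and \eqref{vw} now give $\tau_1\mD_{\vs}\mA\vecv=\vecv$ and $\tau_2\mD_{\vs}\mB\vw=\vw$. As $\vp=\vq$, the vectors $\vecv$ and $\vw$ are parallel, and $\vz\triangleq\vx^-+\vy^+=\ones-\vs$ is a positive multiple of both. Therefore
\begin{equation*}
\tau_1\mS_{\vz}\mA\vz=\vz=\tau_2\mS_{\vz}\mB\vz,\qquad\vz\in(0,1)^N .
\end{equation*}
Theorem \ref{LYthm} gives $\vx^*=\vz=\vy^*$, and Theorem \ref{PF} gives $\rho_1=\rho_2=1$.
\end{IEEEproof}

The exception in Proposition \ref{collapse} is incompatible with the hypotheses of each of the three theorems.

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{free}}]
Here $\vx^*=\vy^*=\0$ and $\rho_1,\rho_2\leq1$. By Theorem \ref{LYthm}, every trajectory in $D$ is admissible. By Proposition \ref{collapse}, it has the same limit as the constant trajectory $(\0,\0)$.
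\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{single}}]
Let $\rho_1>1\geq\rho_2$; the other case is symmetric. By Theorem \ref{LYthm}, every trajectory starting in $B_x$ is admissible. One of them is the constant trajectory $(\vx^*,\0)$, so by Proposition \ref{collapse} all of them tend to this point.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{coexist}}]
All trajectories starting in $B_x\cap B_y$ are admissible. They therefore tend to one fixed point $(\hat\vx,\hat\vy)$, and $B_x\cap B_y$ contains no other fixed point. The envelopes of any two of them are $\vx^\pm=\hat\vx$ and $\vy^\pm=\hat\vy$.

By \eqref{vw}, $\hat\vx\gg\0$ or $\hat\vx=\0$. If $\hat\vx=\0$, then $\hat\vy\in\{\0,\vy^*\}$, so $\vs\geq\ones-\vy^*$. Then \eqref{vw} gives $\tau_1\mS_{\vy^*}\mA\vecv\leq\vecv$, contradicting $\rho_1>1$. Thus $\hat\vx\gg\0$, and likewise $\hat\vy\gg\0$.

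Finally, let $\kappa=\max_j\hat x_j/x_j^*$ be attained at node $i$. The fixed point equations give
\begin{equation*}
\frac{\hat x_i}{1-\hat x_i-\hat y_i}=\tau_1[\mA\hat\vx]_i\leq\kappa\tau_1[\mA\vx^*]_i=\frac{\hat x_i}{1-x_i^*}.
\end{equation*}
Hence $\hat x_i+\hat y_i\leq x_i^*$, so $\kappa<1$ and $\hat\vx\ll\vx^*$. In the same way $\hat\vy\ll\vy^*$.
\end{IEEEproof}

\begin{remark}\label{neutral}
Suppose that none of the three theorems applies. Then $\rho_1,\rho_2\leq1$, and $\vx^*,\vy^*$ are not both zero. In fact neither is zero: $\vy^*=\0$ would give $\tau_1\lambda(\mA)=\rho_1\leq1$ and so $\vx^*=\0$, and conversely. The constant trajectories $(\vx^*,\0)$ and $(\0,\vy^*)$ are thus admissible and distinct. Proposition \ref{collapse} yields $\vx^*=\vy^*\gg\0$, and then $(\theta\vx^*,(1-\theta)\vx^*)$ is a fixed point for every $\theta\in[0,1]$.
\end{remark}

\begin{remark}\label{proportional}
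The theorems also hold when node $i$ has recovery rates $\delta_1\gamma_i$ and $\delta_2\gamma_i$ with a common factor $\gamma_i>0$, provided that row $i$ of $\mA$ and of $\mB$ is divided by $\gamma_i$ in the hypotheses. Indeed, symmetry was used only through Lemma \ref{edge}. We apply that lemma to the original symmetric matrices, with $r_i/\gamma_i$ and $s_i/\gamma_i$ in place of $r_i$ and $s_i$. This multiplies the $i$th term of both sums in \eqref{two} by $\gamma_i$, and the rest of the argument is unchanged.
\end{remark}

\end{document}
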